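\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\rew}{\mathrm{REW}}
\newcommand{\reg}{\mathrm{REG}}
\newcommand{\alg}{\texttt{Constrained D-EXP3}}

\title{\textbf{Two Arms, One Price: A Short Proof of the Regret Bound for Constrained Dueling Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
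\maketitle

\begin{abstract}
We revisit the main theorem of Deb and Saha on dueling bandits with resource constraints. It states that \alg\ has Borda regret $\tilde{\cO}\big(\frac{\opt}{B}(K\log K)^{1/3}T^{2/3}\big)$ with probability $1-\cO(T^{-2})$, for $K$ arms, horizon $T$, budget $B$ and optimal value $\opt$. We first show that the statement is false for the algorithm as printed: both its dual update and its score estimate have to change. With these two steps corrected, we prove the claimed bound, with the same learning rate, exploration rate and confidence, for every budget. The proof uses a single supermartingale, the exponentiated regret against an arm divided by the current weight of that arm. This replaces the exponential weights inequality and all the concentration arguments of the earlier analysis.
\end{abstract}

\section{Introduction}

In a multi-armed bandit, the learner sees a numerical reward for the arm it pulls. In a \emph{dueling bandit} \citep{yue12}, it pulls two arms and sees only which one won. When pulling an arm also uses up limited resources, the learner must pay for the comparisons from which it learns. \citet{ds23} formalized this as \emph{Constrained Dueling Bandits}. Their main theorem is a regret bound for a primal-dual algorithm, \alg, and our aim is to give a short and complete proof of that bound.

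\medskip
\textbf{Informal Problem Setup:} In each round the learner fills the two positions of a duel with arms $x_t$ and $y_t$. It observes the winner and the resources used by each arm, and it earns their Borda scores, which it does not observe. Play ends after $T$ rounds or when some resource runs out. The learner competes with the best fixed randomized choice of arms that meets the budget in expectation (see Section~\ref{sec:prelim}).

\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{Lower Bounds for the Printed Algorithm:} The theorem cannot be proved exactly as printed. Giving each position half of the budget can cause linear regret. Independently of this, the printed score estimate can cause regret $T^{11/15}$ with probability $\Omega(T^{-1/3})$. We therefore let the positions share one multiplier, and give each its own score estimate with the usual confidence bonus. Neither correction suffices alone (see Section~\ref{sec:lower}).

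\item \textbf{Upper Bound:} With these two corrections we prove the claimed bound, with the original formulas for the learning and exploration rates and with explicit constants. It covers every preference matrix, any number of resources, different consumptions in the two positions, and every budget (see Theorem~\ref{thm:main}).

\item \textbf{A Simpler Proof:} The original argument uses four lemmas, quotes the exponential weights inequality and moment bounds for the estimates, and applies the Azuma--Hoeffding inequality four times per position. We compute one conditional expectation, apply Markov's inequality, and read off the regret at the stopping time. The entire proof is in Section~\ref{sec:algo} and does not depend on the lower bounds.
\end{enumerate}

\section{Related Works}

\textbf{Dueling Bandits:} \citet{skm21} introduced Dueling-EXP3 and the importance-weighted estimate of the shifted Borda score. They showed that $K^{1/3}T^{2/3}$ is the optimal order of Borda regret without constraints, up to logarithms. For a high probability bound they add a bonus $\beta/q_t(i)$, following EXP3.P \citep{auer02}, and we borrow this bonus.

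The standard way to analyze such algorithms \citep{bc12,neu15,skm21} is to prove a pathwise regret inequality for the estimates, and then transfer its terms to the true rewards. An exponential supermartingale handles the comparator's term; see Lemma~3.1 of \citet{bc12}, where the bonus cancels a variance just as it does here. Our simplification is to put the algorithm's weight and its realized payoff into that supermartingale, so that nothing is left to transfer. The reciprocal weight that we use is the exponential of the classical relative entropy potential \citep{fs99}. Similar reciprocals appear in the analysis of stochastic gradient bandits \citep{baudry25}.

\medskip
\textbf{Constrained Bandits:} Bandits with knapsacks were introduced by \citet{bks13}. The parameter $Z$, the dual update and the stopping time argument in Step~2 of our proof come from \citet{ad16}, and we claim no novelty for them. \citet{isss19} and \citet{cck22} give Lagrangian reductions that take a primal regret bound as input. For duels, that bound would still have to be supplied by the kind of analysis just described.

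The closest work is \citet{ds23}, later published as \citet{dsb24}, where the leading factor is written $\opt/B+1$. We know of no other proof of their bound. Our statements about the printed algorithm refer to the arXiv text \citep{ds23}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Existing Concepts from Dueling Bandits}

There are $K\ge2$ arms. Arm $i$ beats arm $j$ with unknown probability $P(i,j)=1-P(j,i)$.

\begin{definition}[\textbf{Borda Scores}, \citealp{skm21}]
The Borda score and the shifted Borda score of arm $i$ are
\[
b(i)=\frac1{K-1}\sum_{j\ne i}P(i,j),\qquad \tilde b(i)=\frac1K\sum_{j}P(i,j).
\]
\end{definition}
Thus $\tilde b(i)=\theta\, b(i)+\frac1{2K}$, where $\theta=\frac{K-1}{K}\in[\frac12,1]$. The Borda scores average to $\frac12$.

\subsection{Our Problem Setup}

\textbf{Constrained Dueling Bandits.} The model is that of \citet{ds23}. In round $t$ the learner picks $x_t,y_t\in[K]$. It observes an outcome $o_t\in\{0,1\}$ and consumptions $u_t,v_t\in[0,1]^d$. Given the past and $(x_t,y_t)$, these have means $P(x_t,y_t)$, $u^*(x_t)$ and $v^*(y_t)$. The budget satisfies $0<B\le T$. The last round $\tau$ is the first $n$ at which a coordinate of $\sum_{t\le n}(u_t+v_t)$ exceeds $B$, or $T$ if there is no such $n\le T$.

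\medskip
\textbf{Benchmark.} The optimal value is given by the following program over distributions on $[K]$, which is assumed feasible:
\begin{equation}
\label{eq:lp}
\opt=\max_{\pi_x,\pi_y}\ T\sum_a\big(\pi_x(a)+\pi_y(a)\big)b(a)
\quad\text{s.t.}\quad
\sum_a\big(\pi_x(a)u^*(a)+\pi_y(a)v^*(a)\big)\le\frac BT\one .
\end{equation}

\textbf{Regret.} The reward is $\rew=\sum_{t\le\tau}(b(x_t)+b(y_t))$, and the regret is $\reg=\opt-\rew$.

\medskip
\textbf{Dual Algorithm.} Let $\Lambda=\{\lambda\in\mathbb R^d:\lambda\ge0,\ \|\lambda\|_1\le1\}$. \alg\ calls an arbitrary online optimization routine, which picks $\lambda_t\in\Lambda$ and then sees a linear payoff $h_t$ with coefficients in $[-2,2]$. We say that the routine has regret $D$ if, on every payoff sequence,
\begin{equation}
\label{eq:dual}
\sum_{t\le n}h_t(\lambda_t)\ge\sum_{t\le n}h_t(\lambda)-D\qquad\text{for all }n\le T,\ \lambda\in\Lambda .
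\end{equation}
For example, Hedge on the $d+1$ vertices of $\Lambda$ has $D=\cO(\sqrt{T\log(d+1)})$ \citep{fs97}.

\medskip
\textbf{Additional Notation.} We write $\I$ for an indicator, $\one$ for the all-ones vector, and $\E_t$ for expectation given everything before $x_t,y_t$ are drawn, including $\lambda_t$. The index $w\in\{x,y\}$ denotes a position, and $\tilde{\cO}$ hides logarithmic factors.

\section{Lower Bounds}
\label{sec:lower}

We first explain why the statement needs correcting. The printed algorithm is Algorithm~\ref{alg:main} with its two starred steps replaced as follows.

\begin{itemize}
\item[(P1)] \textbf{Separate multipliers.} Each position has its own parameter $Z_w$ and its own multiplier $\lambda^w_t$. The dual payoffs are $\lambda^\top(u_t-\frac B{2T}\one)$ and $\lambda^\top(v_t-\frac B{2T}\one)$.\footnote{The pseudocode in \citet{ds23} omits $\lambda$ here and has $\hat u_t(x_t)$ for $u_t$. We treat this as a misprint: the conditional mean of $\hat u_t(x_t)$ does not depend on the learner's distribution, and their proof uses the consumption of the arm played.}
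\item[(P2)] \textbf{One unbiased score estimate.} Both positions use $\hat b_t(i)=\I(x_t=i)\,o_t/\big(Kq^x_t(i)q^y_t(y_t)\big)$.
\end{itemize}

In both lemmas below, $K=2$, $d=1$, and $\eta,\gamma$ are as in Theorem~\ref{thm:main}. The budget is $B=\Theta(T)$, so the instances lie in the large budget regime intended by \citet{ds23}. We take $Z=Z_x=Z_y=2$, which is admissible both for their theorem and for ours. The proofs are in Appendix~\ref{app:lower}.

\begin{lemma}
\label{lem:split}
There is an instance on which the algorithm with \textup{(P1)} has $\reg\ge T/4$ with probability $1-o(1)$. This holds with either score estimate, and for all dual algorithms with $D=o(T)$.
\end{lemma}

The analysis in \citet{ds23} splits \eqref{eq:lp} into two programs with budget $B/2$ each, and asserts that the total value does not decrease. But splitting shrinks the feasible set. When the second position consumes nothing, half of the budget goes unused.

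\begin{lemma}
\label{lem:tail}
There are instances with $u^*=v^*$, and a dual algorithm with $D=\cO(\sqrt T)$, on which the algorithm with \textup{(P2)} has $\reg\ge T^{11/15}$ with probability $\Omega(T^{-1/3})$. This holds whether the multipliers are separate or shared.
\end{lemma}

Here a high initial price suppresses the better arm, whose estimate is then so noisy that the arm may never recover. The dual algorithm is built for this purpose, which is legitimate because the printed algorithm allows any dual algorithm.

\section{Algorithm and Regret Bound}
\label{sec:algo}

In Algorithm~\ref{alg:main}, each position runs exponential weights with uniform exploration on an estimated Lagrangian. Both positions pay the same price $Z\lambda_t$ for resources.

\begin{algorithm}[ht]
\caption{\alg, with the two corrected steps marked $(\star)$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $Z$, learning rate $\eta$, exploration rate $\gamma\in(0,1)$, bonus $\beta$, and a dual algorithm.
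\STATE \textbf{Initialize:} $p^x_1,p^y_1$ uniform on $[K]$, and $\lambda_1$ from the dual algorithm.
\FOR{$t=1,\dots,\tau$}
\STATE Put $q^w_t(i)=(1-\gamma)p^w_t(i)+\gamma/K$. Draw $x_t\sim q^x_t$ and $y_t\sim q^y_t$ independently. Observe $o_t,u_t,v_t$.
\STATE $(\star)$ Estimate the scores:
\[
\hat b^x_t(i)=\frac{\I(x_t=i)\,o_t}{Kq^x_t(i)q^y_t(y_t)}+\frac{\beta}{q^x_t(i)},\qquad
\hat b^y_t(i)=\frac{\I(y_t=i)(1-o_t)}{Kq^y_t(i)q^x_t(x_t)}+\frac{\beta}{q^y_t(i)}.
\]
\STATE Estimate the consumptions:
\[
\hat u_t(i)=\one-\frac{\I(x_t=i)}{q^x_t(i)}(\one-u_t),\qquad
\hat v_t(i)=\one-\frac{\I(y_t=i)}{q^y_t(i)}(\one-v_t).
\]
\STATE Form the Lagrangians:
\[
\hat\ell^x_t(i)=\hat b^x_t(i)+Z\lambda_t^\top\big(\tfrac B{2T}\one-\hat u_t(i)\big),\qquad
\hat\ell^y_t(i)=\hat b^y_t(i)+Z\lambda_t^\top\big(\tfrac B{2T}\one-\hat v_t(i)\big).
\]
\STATE Update the distributions: $p^w_{t+1}(i)\propto p^w_t(i)\exp(\eta\,\hat\ell^w_t(i))$.
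\STATE $(\star)$ Give the payoff $h_t(\lambda)=\lambda^\top\big(u_t+v_t-\frac BT\one\big)$ to the dual algorithm and receive $\lambda_{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $Z\ge\opt/B$ and $\kappa=2Z+1$. Run Algorithm~\ref{alg:main} with
\[
\eta=\Big(\frac{\log K}{T\sqrt K}\Big)^{2/3}\frac1{\kappa},\qquad \gamma=\sqrt{\eta K},\qquad \beta=\frac{2\kappa\gamma}{K},
\]
and any dual algorithm with regret $D$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:explicit}
\reg\le4\cR+2ZD,\qquad\text{where}\quad \cR=\frac{\log(2K^2/\delta)}{\eta}+8\kappa\gamma T .
\end{equation}
If $D=\tilde{\cO}(\sqrt T)$, then with probability at least $1-T^{-2}$,
\begin{equation}
\label{eq:rate}
\reg\le\tilde{\cO}\big(Z\,(K\log K)^{1/3}T^{2/3}\big).
\end{equation}
\end{theorem}

For $Z=\Theta(\opt/B)$, \eqref{eq:rate} is the bound stated by \citet{ds23}. On their wider range $Z\le\cO(\opt/B+1)$ it has the factor $\opt/B+1$, as in the last line of their proof and in \citet{dsb24}.

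\medskip
\noindent\emph{Proof.} If $\kappa\gamma>1/16$, then $4\cR>2T\ge\opt$ and \eqref{eq:explicit} is trivial. So in Steps~1 and~2 we assume $\kappa\gamma\le1/16$.

\medskip
\textbf{Step 1:} We bound the realized Lagrangian regret of one position.

\begin{lemma}
\label{lem:main}
Suppose $\kappa\gamma\le1/16$. With probability at least $1-\delta/2$, for all $a\in[K]$,
\begin{equation}
\label{eq:primal}
\sum_{t\le\tau}\Big(\theta\big(b(a)-b(x_t)\big)+Z\lambda_t^\top\big(u_t-u^*(a)\big)\Big)\le\cR .
\end{equation}
The same statement holds with $(y_t,v_t,v^*)$ in place of $(x_t,u_t,u^*)$.
\end{lemma}

\begin{proof}
The positions are symmetric, since $1-o_t$ has conditional mean $P(y_t,x_t)$. We treat the first and drop its superscript. Define the mean, realized and estimated payoffs
\begin{gather*}
r_t(i)=\tilde b(i)+Z\lambda_t^\top(\one-u^*(i)),\qquad
\bar r_t=\tilde b(x_t)+Z\lambda_t^\top(\one-u_t),\\
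\hat r_t(i)=\frac{\I(x_t=i)}{q_t(i)}\Big(\frac{o_t}{Kq^y_t(y_t)}+Z\lambda_t^\top(\one-u_t)\Big).
\end{gather*}
Then $r_t(i),\bar r_t\in[0,\kappa]$, $\E_t\hat r_t(i)=r_t(i)$ and $\E_t\bar r_t=\langle q_t,r_t\rangle$. The summand in \eqref{eq:primal} is $r_t(a)-\bar r_t$. Up to a term independent of $i$, which does not affect the update, $\hat\ell_t(i)$ equals
\[
g_t(i)=\hat r_t(i)+\beta/q_t(i).
\]

Since $\eta=\gamma^2/K$ and all sampling probabilities lie in $[\gamma/K,1]$,
\[
0\le\eta\hat r_t(i)\le(1+\kappa\gamma)\frac{\gamma}{Kq_t(i)},\qquad
\eta\kappa\le\kappa\gamma\,\frac{\gamma}{Kq_t(i)},\qquad
g_t(i)+\kappa\le\hat r_t(i)+3\kappa .
\]
Hence $\eta(g_t(i)+\kappa)\le1+4\kappa\gamma\le5/4$, and the bonus dominates the second moment:
\begin{equation}
\label{eq:moment}
\eta\,\E_t\big[(g_t(i)+\kappa)^2\big]\le\eta\,\E_t\big[\hat r_t(i)^2\big]+15\eta\kappa^2
\le(1+16\kappa\gamma)\frac{\kappa\gamma}{Kq_t(i)}\le\frac{\beta}{q_t(i)} .
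\end{equation}

Fix $a$. We claim that the following process, stopped at $\tau$, is a supermartingale:
\[
M_n=\frac1{p_{n+1}(a)}\exp\Big(\eta\sum_{t\le n}\big(r_t(a)-\bar r_t-8\kappa\gamma\big)\Big).
\]
By the update rule,
\[
\frac{M_t}{M_{t-1}}=e^{-8\eta\kappa\gamma}\sum_ip_t(i)e^{z_i},\qquad
z_i=\eta\big(g_t(i)+r_t(a)\big)-\eta\big(g_t(a)+\bar r_t\big).
\]
Each $z_i$ is a difference of two nonnegative terms. So $z_i\le5/4$, and $z_i^2$ is at most the sum of their squares. With \eqref{eq:moment} we get
\[
\E_tz_i=\eta\Big(r_t(i)-\langle q_t,r_t\rangle+\frac\beta{q_t(i)}-\frac\beta{q_t(a)}\Big),\qquad
\E_tz_i^2\le\eta\Big(\frac\beta{q_t(i)}+\frac\beta{q_t(a)}\Big).
\]
Now use $e^z\le1+z+z^2$, valid for $z\le5/4$. The terms $\beta/q_t(a)$ cancel, and $q_t\ge(1-\gamma)p_t$ gives
\[
\E_t\sum_ip_t(i)e^{z_i}\le1+\eta\langle p_t-q_t,r_t\rangle+2\eta\beta\sum_i\frac{p_t(i)}{q_t(i)}
\le1+\eta\kappa\gamma+\frac{4\eta\kappa\gamma}{1-\gamma}\le e^{8\eta\kappa\gamma}.
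\]
This proves the claim, so $\E M_\tau\le M_0=K$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ we have $M_\tau\le2K^2/\delta$ for every $a$. Taking logarithms and using $p_{\tau+1}(a)\le1$ yields \eqref{eq:primal}.
\end{proof}

\textbf{Step 2:} We account for the budget. With probability at least $1-\delta$, Lemma~\ref{lem:main} holds for both positions. Let $(\pi_x,\pi_y)$ solve \eqref{eq:lp}. Average the first inequality over $a\sim\pi_x$ and the second over $a\sim\pi_y$, and add them. By the constraint in \eqref{eq:lp} and $\lambda_t\ge0$,
\[
\theta\Big(\frac\tau T\opt-\rew\Big)+Z\sum_{t\le\tau}h_t(\lambda_t)\le2\cR .
\]
Apply \eqref{eq:dual} with $\lambda=0$ if $\tau=T$, and otherwise with the unit vector of an exhausted resource. In both cases
\[
\sum_{t\le\tau}h_t(\lambda_t)\ge B\Big(1-\frac\tau T\Big)-D .
\]
Since $ZB\ge\theta\,\opt$, the two displays give $\theta(\opt-\rew)\le2\cR+ZD$. As $\theta\ge1/2$, this proves \eqref{eq:explicit}.

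\medskip
\textbf{Step 3:} We substitute the parameters, which gives
\[
\cR=\Big(\kappa\,\frac{\log(2K^2/\delta)}{\log K}+8\sqrt\kappa\Big)(K\log K)^{1/3}T^{2/3}.
\]
Take $\delta=T^{-2}$. If $Z\ge1/8$, then $\kappa\le10Z$, and \eqref{eq:rate} follows from \eqref{eq:explicit}.

If $Z<1/8$, then $\kappa\le5/4$, so it suffices to show $\reg\le32Z\cR$. When $\cR\ge B/32$, this follows from $\reg\le\opt\le ZB$. When $\cR<B/32$, we have $\kappa\gamma\le1/16$, and we apply Lemma~\ref{lem:main} in both positions to an arm with $b(a)\ge1/2$. This gives $\theta(\tau-\rew)\le2Z\tau+2\cR$. A round uses at most two units of each resource, so $\tau\ge B/2$. Therefore $\rew\ge\tau/2-4\cR\ge B/8\ge\opt$, and $\reg\le0$. \qed

\begin{remark}[\textbf{Equal Consumptions}]
\label{rem:equal}
Lemma~\ref{lem:main} uses only that $\lambda_t\in\Lambda$ is fixed before round $t$, so it also holds under (P1). If $u^*=v^*$ and $Z_x=Z_y=Z$, the separate multipliers may therefore be kept. In Step~2, replace both $\pi_x$ and $\pi_y$ by their average, whose mean consumption is at most $\frac B{2T}\one$, and add the two dual guarantees at the same $\lambda$. The theorem follows with $2D$ in place of $D$.
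\end{remark}

\section{Conclusion}

The regret bound claimed for \alg\ holds once the two positions share a multiplier and each uses its own score estimate with a bonus. It fails if either step is left as printed. All the probability in the proof lies in one supermartingale, which accounts at once for the weight update, the estimation error and the noise in the consumptions. Like the original theorem, ours takes $Z$ as an input and concerns only Borda scores.

\begin{thebibliography}{99}

\bibitem[Agrawal and Devanur(2016)]{ad16}
S.~Agrawal and N.~R. Devanur. Linear contextual bandits with knapsacks. In \emph{NIPS}, 2016. arXiv:1507.06738.

\bibitem[Auer et~al.(2002)]{auer02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Badanidiyuru et~al.(2013)]{bks13}
A.~Badanidiyuru, R.~Kleinberg, and A.~Slivkins. Bandits with knapsacks. In \emph{FOCS}, 2013. arXiv:1305.2545.

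\bibitem[Baudry et~al.(2025)]{baudry25}
D.~Baudry, E.~Johnson, S.~Vary, C.~Pike-Burke, and P.~Rebeschini. Does stochastic gradient really succeed for bandits? In \emph{NeurIPS}, 2025.

\bibitem[Bubeck and Cesa-Bianchi(2012)]{bc12}
S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning}, 5(1):1--122, 2012.

\bibitem[Castiglioni et~al.(2022)]{cck22}
M.~Castiglioni, A.~Celli, and C.~Kroer. Online learning with knapsacks: the best of both worlds. In \emph{ICML}, 2022.

\bibitem[Deb and Saha(2023)]{ds23}
R.~Deb and A.~Saha. Think before you duel: Understanding complexities of preference learning under constrained resources. arXiv:2312.17229, 2023.

\bibitem[Deb et~al.(2024)]{dsb24}
R.~Deb, A.~Saha, and A.~Banerjee. Think before you duel: Understanding complexities of preference learning under constrained resources. In \emph{AISTATS}, PMLR 238:4546--4554, 2024.

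\bibitem[Freund and Schapire(1997)]{fs97}
Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem[Freund and Schapire(1999)]{fs99}
Y.~Freund and R.~E. Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 29:79--103, 1999.

\bibitem[Immorlica et~al.(2019)]{isss19}
N.~Immorlica, K.~A. Sankararaman, R.~Schapire, and A.~Slivkins. Adversarial bandits with knapsacks. In \emph{FOCS}, 2019. arXiv:1811.11881.

\bibitem[Neu(2015)]{neu15}
G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In \emph{NIPS}, 2015. arXiv:1506.03271.

\bibitem[Saha et~al.(2021)]{skm21}
A.~Saha, T.~Koren, and Y.~Mansour. Adversarial dueling bandits. In \emph{ICML}, PMLR 139:9235--9244, 2021. arXiv:2010.14563.

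\bibitem[Yue et~al.(2012)]{yue12}
Y.~Yue, J.~Broder, R.~Kleinberg, and T.~Joachims. The $K$-armed dueling bandits problem. \emph{Journal of Computer and System Sciences}, 78(5):1538--1556, 2012.

\end{thebibliography}

\appendix

\section{Proof of Lower Bounds}
\label{app:lower}

Throughout, $K=2$, $d=1$, $Z=2$ and $T$ is large, so $\eta=\gamma^2/2=\Theta(T^{-2/3})$. Consumptions are deterministic. Let $N^w_t$ count the rounds up to $t$ in which position $w$ plays arm~1. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches a level $c$ with probability at most $1/c$.

\subsection{Separate Multipliers}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Take $B=T$, $P(1,2)=\frac34$, $u^*=(1,\frac12)$ and $v^*=(0,0)$. The budget is never exceeded, so $\opt=\frac32T$ and $\reg\ge\frac12(T-N^x_T)$. It suffices to show $\E N^x_T=o(T)$.

In the notation of Lemma~\ref{lem:main}, $r_t(2)-\bar r_t=\I(x_t=1)(\lambda^x_t-\frac14)$. The dual payoff of the first position is $\frac\lambda2\I(x_t=1)$. So \eqref{eq:dual} with $\lambda=1$ gives
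\[
\sum_{t\le T}\big(r_t(2)-\bar r_t\big)\ge\tfrac34N^x_T-2D .
\]
With the corrected estimate, the left side has expectation at most $o(T)$, by Lemma~\ref{lem:main} with $\delta=1/T$ (see Remark~\ref{rem:equal}). With (P2), the first position updates by $\hat r_t$ alone. The inequalities $e^z\le1+z+z^2$ and $\log(1+s)\le s$ then give
\[
\log\frac{p_t(2)}{p_{t+1}(2)}\le\sum_ip_t(i)\big(\eta\hat r_t(i)+\eta^2\hat r_t(i)^2\big)-\eta\hat r_t(2).
\]
As in \eqref{eq:moment}, $\eta\,\E_t[\hat r_t(i)^2]\le2\kappa\gamma/(Kq_t(i))$. So the right side has conditional mean at most $\eta\,\E_t[\bar r_t-r_t(2)]+8\eta\kappa\gamma$. The left sides sum to at least $-\log2$. Hence
\[
\E\sum_{t\le T}\big(r_t(2)-\bar r_t\big)\le\frac{\log2}{\eta}+8\kappa\gamma T=o(T).\qedhere
\]
\end{proof}

\subsection{The Unbiased Score Estimate}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Put $\Delta=T^{-1/6}$, $\xi=T^{-1/10}$ and $t_0=\lceil T^{3/4}\rceil$. Take
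\[
P(1,2)=\tfrac12+\Delta,\qquad u^*=v^*=(\tfrac12,\tfrac14),\qquad B=(1+\xi)T/2 .
\]
The constraint in \eqref{eq:lp} reads $\pi_x(1)+\pi_y(1)\le2\xi$, and $\opt\le T\le2B$. Let the algorithm run for all $T$ rounds, which can only increase its reward. Then $\reg\ge2\Delta(2\xi T-N^x_T-N^y_T)$.

The dual algorithm follows the schedule $\lambda_t=\I(t\le t_0)$ until its regret first exceeds $\sqrt T$, and then switches to Hedge. Thus $D=\cO(\sqrt T)$ on every sequence. Consider the process that never switches. We show that with probability $\Omega(T^{-1/3})$, in both positions,
\begin{align}
N^w_t&\ge\xi t-\sqrt T &&\text{for all } t\le t_0,\label{eq:early}\\
N^w_t-N^w_{t_0}&\le2\gamma(t-t_0)+\sqrt T &&\text{for all } t_0<t\le T.\label{eq:late}
\end{align}
This suffices. Position $w$ contributes $\frac\lambda4(\I(w_t=1)-\xi)$ to the dual payoff, and $2\gamma\le\xi$. So \eqref{eq:early} and \eqref{eq:late} bound the dual regret against $\lambda=0$ and $\lambda=1$, respectively, by $\sqrt T/2$, and no switch is triggered. They also give $N^x_T+N^y_T\le\xi T$, whence $\reg\ge2\Delta\xi T=2T^{11/15}$.

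\medskip
\textbf{Step 1: Arm 1 is suppressed.} Let $S^w_t=\log(p^w_t(1)/p^w_t(2))$. Its increment is $\eta(f^w_t(1)-f^w_t(2))$, where
\[
f^w_t(i)=\hat b_t(i)+2\lambda_t\,\I(w_t=i)\,\frac{1-u^*(i)}{q^w_t(i)}\ge0 .
\]
While $|S^x_t|,|S^y_t|\le1$, all sampling probabilities are at least $\frac14$, so $f^w_t(i)\le16$. By induction, $q^w_t(1)\ge\frac14$ for $t\le t_1=\lfloor1/(16\eta)\rfloor$. By Kolmogorov's maximal inequality for martingales, with probability $1-\cO(t_1/T)$ we have $N^w_t\ge t/4-\sqrt T$ for all $t\le t_1$. Since $\xi t_0=o(t_1)$, this implies \eqref{eq:early}.

For $t\le t_0$, the increment of $S^w_t$ has conditional mean $\eta(\Delta-\frac12)$. Its conditional second moment is $\cO(\eta)$, because $\eta f^w_t(i)\le1+2\gamma$ and $\E_tf^w_t(i)\le3$. As $\eta t_0=\Theta(T^{1/12})$, Chebyshev's inequality gives $S^w_{t_0+1}\le\log(\gamma/2)-1$ with probability $1-o(1)$. From now on, condition on a history up to $t_0$ that satisfies this bound and \eqref{eq:early} in both positions.

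\medskip
\textbf{Step 2: Arm 1 may not recover.} After $t_0$, both log-ratios have the same increment $\zeta_t=\eta(\hat b_t(1)-\hat b_t(2))\in[-1,1]$. Let $\sigma$ be the first $t\le T$ with $\sum_{t_0<s\le t}\zeta_s\ge1$, and let $\sigma=\infty$ if there is none. In rounds $t_0<t\le\sigma$ we have $p^w_t(1)\le\gamma/2$, and so $q^w_t(1)\le\gamma$.

Let $\PP$ be the true law. Let $\QQ$ be the law under which, in these rounds, the duel $(1,1)$ returns $o_t=1$ with probability $\frac12-4\Delta$. Under $\QQ$, up to time $\sigma$,
\[
\E_t\zeta_t=-\eta\Delta,\qquad \E_t\zeta_t^2\le\E_t|\zeta_t|\le\eta,\qquad\text{hence}\quad \E_te^{\Delta\zeta_t}\le1 .
\]
Ville's inequality gives $\QQ(\sigma=\infty)\ge1-e^{-\Delta}\ge\Delta/2$.

Each altered duel multiplies $L=d\QQ/d\PP$ by $1\pm8\Delta$. In any round, such a duel has conditional probability at most $\gamma^2$. So $\E_{\PP}L^2\le(1+64\Delta^2\gamma^2)^T=\cO(1)$, and by Cauchy--Schwarz
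\[
\PP(\sigma=\infty)\ge\frac{\QQ(\sigma=\infty)^2}{\E_{\PP}L^2}=\Omega(T^{-1/3}).
\]

Finally, $\exp\big(N^w_t-N^w_{t_0}-2\gamma(t-t_0)\big)$, stopped at $\sigma$, is a supermartingale under $\PP$, since $1+(e-1)\gamma\le e^{2\gamma}$. By Ville's inequality, the probability that $\sigma=\infty$ and \eqref{eq:late} fails is at most $2e^{-\sqrt T}$. So \eqref{eq:early} and \eqref{eq:late} hold together with probability $\Omega(T^{-1/3})$.
\end{proof}

\end{document}
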